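# The Exact Complexity of Momentum Tracking with Error Feedback on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

MoTEF (Islamov, Gao and Stich, 2024) achieves linear speed-up in decentralized non-convex optimization with contractive compression, heterogeneous data and one sample per iteration. Its guarantee scales as $1/(\alpha\rho^3)$ in the compression parameter $\alpha$ and the spectral gap $\rho$. Its authors observed a much milder dependence in experiments and asked which reflects the method. We determine the worst-case complexity of the unmodified algorithm, up to absolute constants, on every network and in all problem parameters. The true factor is $1/(\alpha\rho)$. The network-dependent noise term has order $\varepsilon^{-5/2}$ instead of $\varepsilon^{-3}$, and its coefficient is an explicit graph quantity that the spectral gap does not determine. The matching lower bound holds for every choice of constant stepsizes. The transient time is at most of order $n^{5/3}/(\alpha\rho)^2$, compared with $n^3/(\alpha\rho)^4$ for the best previous method. We also obtain the exact complexity of deterministic BEER, and improved rates for MoTEF-VR and under the Polyak–Łojasiewicz condition.

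## 1 Introduction

In decentralized training, $n$ clients minimize the average of their losses while exchanging messages only with their neighbors. Compression makes these messages cheaper, but it interacts with gradient noise and with differences between local datasets. Islamov et al. (2024) showed that MoTEF, which combines momentum tracking with Error Feedback, handles all three effects. Its leading complexity term, $\sigma^2/(n\varepsilon^4)$, is that of distributed SGD.

The other terms decide when this rate becomes visible. On a ring, the known bound promises linear speed-up only after order $n^{23}$ iterations. Islamov et al. found experimentally that the method is far less sensitive to the topology. They left open whether the factor $\rho^{-3}$, which also appears for BEER (Zhao et al., 2022), belongs to the tracking mechanism or to its analysis. We settle this question.

- **Exact complexity.** On every network, optimally tuned MoTEF needs $\Theta(\mathcal T)$ iterations to reach and keep accuracy $\varepsilon$, where
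$$
\mathcal T=\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta\,\sigma^{1/2}\,\Gamma^{1/4}}{\alpha^{3/4}\varepsilon^{5/2}}+\frac{L\Delta+(L\Delta\zeta)^{2/3}}{\alpha\rho\,\varepsilon^2}. \tag{1}
$$
Here $\Delta$ is the initial function gap, $\zeta$ is the gradient disagreement at the starting point, and $\Gamma\le2\rho^{-3}$ is defined in (2). Thus two of the three powers of $1/\rho$ come from the earlier analysis and its stepsizes, and the third is inherent.

- **Lower bounds for all stepsizes.** Every term of (1) is necessary. The factor $1/(\alpha\rho)$ is already forced by one-dimensional quadratics. On networks with equal self-weights, it is also necessary for ordinary Rand-$K$ sparsification.

- **Variance reduction and the PŁ condition.** The factor $1/(\alpha\rho)$ suffices in these settings too. For MoTEF-VR the intermediate non-convex term disappears, and we prove the PŁ guarantee that Islamov et al. did not treat.

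### 1.1 Related works

**Compressed decentralized optimization.** Choco-Gossip (Koloskova et al., 2019) introduced the compressed gossip step used here. BEER combined it with gradient tracking, and DoCoM (Yau and Wai, 2022) with the STORM estimator of Cutkosky and Orabona (2019). Zhang et al. (2023) obtained a linear dependence on $1/\rho$ for a different method on deterministic, strongly convex problems. The best guarantee we know in our setting is that of CED-EF (Alghunaim and Yuan, 2026), which sends one compressed vector per iteration where MoTEF sends two. Table 1 compares the rates.

**Tracking without compression.** Koloskova et al. (2021) sharpened the dependence of gradient tracking on the spectral gap. Alghunaim et al. (2026) proved spectral upper and lower bounds on its noise amplification. Momentum tracking was analyzed by Takezawa et al. (2022), and Huang et al. (2024) obtained the transient time $n^{5/3}/\rho$ by combining it with Chebyshev acceleration. Vogels et al. (2022) stressed that the whole spectrum matters for decentralized SGD.

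**Lower bounds and accelerated gossip.** The first term of (1) is optimal among all algorithms (Arjevani et al., 2023). Berg Thomsen et al. (2026) give tight algorithm-specific results for Error Feedback in distributed optimization. Our lower bounds are also algorithm-specific. Methods with inner communication loops attain a factor $\rho^{-1/2}$, up to logarithms, without compression (Lu and De Sa, 2021). Yang et al. (2026) construct such a loop for compressed averaging and online learning. Our results show that no constant tuning of MoTEF attains this dependence.

**Techniques.** Small-gain arguments in weighted sequence norms were used for gradient tracking by Nedić et al. (2017). The orthogonality of fresh noise and old compression error is used for centralized Error Feedback by Fatkhullin et al. (2023). We use both ideas. For recent single-machine analyses of STORM, see Jiang et al. (2026).

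**Table 1.** Non-convex guarantees with contractive compressors, for $L=\Delta=1$ and $\zeta=O(1)$. All have the leading term $\sigma^2/(n\varepsilon^4)$. The transient time is the number of iterations after which that term dominates, with $\sigma$ fixed. For CED-EF we list the dominant transient term reported by its authors.

| Method | Other noise terms | Noiseless term | Transient time | Matching lower bound |
|---|---|---|---|---|
| MoTEF (Islamov et al., 2024) | $\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}$ | $\frac1{\alpha\rho^3\varepsilon^2}$ | $\frac{n^3}{\alpha^4\rho^{10}}$ | no |
| CED-EF (Alghunaim and Yuan, 2026) | $\frac{\sigma}{\alpha\rho\varepsilon^3}+\frac{\sigma^{1/2}}{n^{1/4}\alpha\rho^{7/4}\varepsilon^{5/2}}$ | $\frac1{\alpha\rho^2\varepsilon^2}$ | $\frac{n^3}{\alpha^4\rho^{4}}$ | no |
| MoTEF **[this work]** | $\frac{\sigma^{1/2}\Gamma^{1/4}}{\alpha^{3/4}\varepsilon^{5/2}}$ | $\frac1{\alpha\rho\varepsilon^2}$ | $\frac{n^{5/3}\Gamma^{2/3}}{\alpha^2}\lesssim\frac{n^{5/3}}{\alpha^2\rho^2}$ | yes |

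## 2 Problem setup

There are $n\ge2$ clients. They start from a common point $x^0\in\mathbb R^d$ and minimize $f=\frac1n\sum_if_i$. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants only, and $\tilde O$ also hides logarithms.

**Assumption 1.** The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, and its graph is connected.

**Definition 1.** A possibly randomized map $\mathcal C$ is $\alpha$-contractive, for $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

Each client sends two streams of messages. Each stream may use its own $\alpha$-contractive map, with fresh randomness in every call.

The algorithms depend on $W$ only through a tunable multiple of $I-W$, so we normalize this matrix. Let $\beta=\|I-W\|_2\le2$ and $\mathcal L=(I-W)/\beta$. Let $\rho$ be the smallest nonzero eigenvalue of $\mathcal L$, and put
$$
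\chi=\max_i\big[(\mathcal L^\dagger)^3\big]_{ii},\qquad \Gamma=\chi+\frac{1-\alpha}{\rho^2}. \tag{2}
$$
Then $\rho^{-3}/n\le\Gamma\le2\rho^{-3}$. The gap $1-|\lambda_2(W)|$ used by Islamov et al. is at most $2\rho$, so our upper bounds also hold with their definition.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz. With $f^\star=\inf f$,
$$
f(x^0)-f^\star\le\Delta,\qquad \frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le\zeta^2 .
$$

The quantity $\zeta$ refers to a single point and is always finite. Heterogeneity elsewhere is unrestricted.

**Assumption 3.** Samples are independent across clients and iterations, and independent of the compression randomness. The stochastic gradient $g_i(x,\xi)$ is unbiased and has variance at most $\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$.

**Assumption 4 (PŁ; used only where stated).** For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

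Let $\bar x^t$ be the average of the local models $x_i^t$. We measure stationarity and consensus together:
$$
\mathrm{Err}(T)=\frac1T\sum_{t<T}\mathrm{err}_t,\qquad
\mathrm{err}_t=\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\frac{L^2}n\sum_i\|x_i^t-\bar x^t\|^2\Big].
$$
This also controls the models that the clients hold, since $\frac1n\sum_i\mathbb E\|\nabla f(x_i^t)\|^2\le2\,\mathrm{err}_t$.

## 3 The algorithms and theoretical analysis

Stack the local vectors as columns of $d\times n$ matrices. Write $\nabla F(X)$ for the matrix of local gradients and $\tilde\nabla F(X,\xi)$ for its stochastic version. Compression acts column by column. Both algorithms are due to Islamov et al. (2024), and we leave them unchanged.

> **MoTEF and MoTEF-VR.** Choose $\gamma,\eta>0$, $\lambda\in(0,1]$ and an initial batch size $B_{\rm init}\ge1$. Set $H^0=X^0=x^0\mathbf 1^\top$. Let $G^0=V^0=M^0$ be the average of $B_{\rm init}$ stochastic gradients at $X^0$. For $t=0,1,\dots$:
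>
> 1. $X^{t+1}=X^t+\gamma H^t(W-I)-\eta V^t$.
> 2. $H^{t+1}=H^t+\mathcal C(X^{t+1}-H^t)$.
> 3. In MoTEF, $M^{t+1}=(1-\lambda)M^t+\lambda\tilde\nabla F(X^{t+1},\xi^{t+1})$.
>
>    In MoTEF-VR, $M^{t+1}=\tilde\nabla F(X^{t+1},\xi^{t+1})+(1-\lambda)\big(M^t-\tilde\nabla F(X^t,\xi^{t+1})\big)$.
> 4. $V^{t+1}=V^t+\gamma G^t(W-I)+M^{t+1}-M^t$.
> 5. $G^{t+1}=G^t+\mathcal C(V^{t+1}-G^t)$.

The choice $\lambda=1$ gives BEER.

**Definition 2.** Fix $W$ and $(L,\Delta,\sigma,\zeta,\alpha,\varepsilon)$. A tuning $(\gamma,\eta,\lambda,B_{\rm init})$ *succeeds from time $T$* if $\mathrm{Err}(T')\le\varepsilon^2$ for all $T'\ge T$. This must hold in every dimension, for all problems satisfying Assumptions 2 and 3, and for all $\alpha$-contractive compressors. The complexity $T^\star$ of MoTEF is the least $T$ from which some tuning succeeds.

### 3.1 Notation

Put
$$
\Lambda=\gamma(I-W),\qquad \bar p=\gamma\beta,\qquad p=\bar p\rho,\qquad \tau=\eta L,\qquad \sigma_0^2=\sigma^2/B_{\rm init}.
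$$
The nonzero eigenvalues of $\Lambda$ lie in $[p,\bar p]$. For a matrix $Y$, let $\bar Y=Y\mathbf 1\mathbf 1^\top/n$ and $Y_\perp=Y-\bar Y$. For a sequence of random matrices, let $(\partial Y)^t=Y^{t+1}-Y^t$. Given a horizon $T$, define
$$
\|Y\|_\theta^2=\frac1n\sum_{t<T}\theta^{2t}\,\mathbb E\|Y^t\|_{\rm F}^2,\qquad
\Sigma^2=\sigma^2\sum_{t<T}\theta^{2t},\qquad \theta=(1-\mu\eta/2)^{-1/2}.
$$
When Assumption 4 is not imposed, we set $\mu=0$, so that $\theta=1$.

### 3.2 Convergence of MoTEF

Steps 1–2 and steps 4–5 are two copies of one compressed gossip recursion. The first lemma bounds its compression error by the motion of the corresponding exact recursion. Neither the gossip stepsize nor the bound involves $\rho$.

**Lemma 1 (Compressed gossip).** Let $\gamma=\alpha/(32\beta)$ and $\mu\eta\le p$. Consider
$$
Y^{t+1}=Y^t-\hat Y^t\Lambda+U^t,\qquad \hat Y^{t+1}=\hat Y^t+\mathcal C(Y^{t+1}-\hat Y^t),\qquad \hat Y^0=Y^0,
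$$
where $Y^0$ and the inputs $U^t$ are square integrable, and $U^t$ may depend on everything preceding this compression call. Let $E=Y-\hat Y$. Define $Y_\circ^0=Y^0$ and $Y_\circ^{t+1}=Y_\circ^t(I-\Lambda)+U^t$. If $\partial Y_\circ=P+Q$ with $\mathbb E\langle E^t,Q^t\rangle=0$ for all $t$, then
$$
\|E\|_\theta\le\sqrt{1-\alpha}\,\Big(\frac{10}\alpha\|P\|_\theta+\frac2{\sqrt\alpha}\|Q\|_\theta\Big).
$$

The reason is that an eigenmode of $\Lambda$ with eigenvalue $q$ amplifies its input by $1/q$, but moves at only $q$ times its size. These factors cancel. Bounding the motion by the total consensus error discards this cancellation and leads to the smaller stepsize $\gamma\asymp\alpha\rho$.

Applying Lemma 1 twice gives a bound on
$$
\Psi=\frac{\theta^{2T-2}}\eta\,\mathbb E[f(\bar x^T)-f^\star]+\sum_{t<T}\theta^{2t}\,\mathrm{err}_t .
$$

**Lemma 2 (Trajectory bound).** Let Assumptions 1–3 hold. There is an absolute constant $c>0$ with the following property. Let $\gamma=\alpha/(32\beta)$ and $\tau\le c\min\{p,\lambda\}$, and suppose that $\lambda\le p$ or $\sigma=0$. Then, for every $T$, MoTEF satisfies
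$$
\Psi\lesssim\frac\Delta\eta+\frac{\sigma_0^2}{n\lambda}+\frac{\tau^2(\zeta^2+\sigma_0^2)}{p^3}+\Big(\frac\lambda n+\frac{\tau^2\lambda^2\Gamma}{\alpha^3}\Big)\Sigma^2 .
$$

**Theorem 1 (Convergence of MoTEF).** Let Assumptions 1–3 hold. There are absolute constants $c,c'>0$ such that the tuning
$$
\gamma=\frac\alpha{32\beta},\qquad \eta=\frac{c\lambda}L,\qquad
\lambda=c'\min\Big\{\frac{n\varepsilon^2}{\sigma^2},\ \Big(\frac{\alpha^3\varepsilon^2}{\Gamma\sigma^2}\Big)^{1/4},\ \alpha\rho\Big(1+\frac{\zeta^2}{L\Delta}\Big)^{-1/3}\Big\},
$$
with $B_{\rm init}\ge\sigma^2/(L\Delta)$, succeeds from time $\lceil O(\mathcal T)\rceil$. If $\sigma=0$, the same holds with these $\gamma,\eta$ and with $\lambda$ replaced by $1$, that is, for BEER.

**Remark 1.** The choice $B_{\rm init}=1$ is allowed if $\Delta$ is replaced by $\Delta+\sigma^2/L$.

**Discussion of the convergence rate.** Since $\Gamma\le2\rho^{-3}$, the middle term of (1) is at most of order $L\Delta\sigma^{1/2}(\alpha\rho)^{-3/4}\varepsilon^{-5/2}$. In this simplified bound, compression and topology enter only through $\alpha\rho$.

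The two parts of $\Gamma$ describe different effects. The term $\chi$ measures how independent noise spreads through two consecutive gossip recursions. The term $(1-\alpha)/\rho^2$ arises because a biased compressor can turn zero-mean noise into a persistent error along the slowest eigenvector.

**Theorem 2 (Convergence of MoTEF under PŁ).** Let Assumptions 1–4 hold and $B_{\rm init}=1$. For suitable constant stepsizes, $\mathbb E[f(\bar x^T)-f^\star]\le\varepsilon$ after
$$
T=\tilde O\Big(\frac{L\sigma^2}{\mu^2n\varepsilon}+\frac{L\sigma^{1/2}\Gamma^{1/4}}{\mu^{5/4}\alpha^{3/4}\varepsilon^{1/4}}+\frac L{\mu\alpha\rho}\Big)
$$
iterations.

With the other problem constants fixed, the transient time is $\tilde O((n\Gamma)^{1/3}/\alpha)$, which is at most $\tilde O(n^{1/3}/(\alpha\rho))$. For CED-EF it is $\tilde O(n/(\alpha\rho)^2)$.

### 3.3 A matching lower bound

**Theorem 3 (Exact complexity).** Let $W$ be any matrix satisfying Assumption 1. Let $\alpha\in(0,1]$, $\sigma,\zeta\ge0$ and $0<\varepsilon^2\le L\Delta/1000$. Every tuning of MoTEF that succeeds from time $T$ has $T\gtrsim\mathcal T$. Hence
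$$
T^\star=\Theta(\mathcal T).
$$
Moreover, the bound
$$
T\gtrsim \frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\alpha\rho\varepsilon^2} \tag{3}
$$
holds even if the consensus term is removed from $\mathrm{Err}$ and success is required only on one-dimensional quadratics with $\zeta=0$, equal variances and one common compressor.

The theorem includes $\lambda=1$, so it also determines the complexity of deterministic BEER. Different compressors for different streams are used only for the part $(1-\alpha)/\rho^2$ of $\Gamma$. If $W$ is vertex-transitive, all hard instances can be taken with equal variances.

The factor $1/(\alpha\rho)$ does not require an adversarial compressor.

**Proposition 1 (Rand-$K$).** Suppose that $W$ has constant diagonal, $\zeta>0$ and $\varepsilon^2\le L\Delta/1000$. Let all messages use independent Rand-$K$ sparsifiers on $\mathbb R^d$, with $\alpha=K/d\le1/2$. If a tuning succeeds from time $T$ on all noiseless problems with this compressor, then $T\gtrsim L\Delta/(\alpha\rho\varepsilon^2)$.

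**Remark 2 (Initial disagreement).** Islamov et al. state their non-convex rate without $\zeta$. The last step of their proof takes $V^0_\perp=0$, which fails when the initial local gradients differ. Their version in terms of the initial Lyapunov value is unaffected.

Some dependence on $\zeta$ is necessary even without the consensus term. Take $x^0=0$ and $f_i(x)=\frac{a_i}2x^2+(b+\zeta u_i)x$, with $\sum_iu_i=0$ and $\sum_ia_iu_i\ne0$. Then $f$ does not depend on $\zeta$, but the second iterate $\bar x^2$ contains the term $\lambda\eta^2\zeta\frac1n\sum_ia_iu_i$.

### 3.4 Convergence of MoTEF-VR

**Assumption 5.** For all $i,x,y$, $\mathbb E\|g_i(x,\xi)-g_i(y,\xi)\|^2\le\ell^2\|x-y\|^2$.

**Theorem 4 (Convergence of MoTEF-VR).** Let Assumptions 1–3 and 5 hold with $L=\ell$. For suitable constant stepsizes, the following hold.

(i) With $B_{\rm init}\ge\sigma^2/(\eta\ell^2\Delta)$, we have $\mathrm{Err}(T)\le\varepsilon^2$ after
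$$
T=O\Big(\frac{\ell\Delta\sigma}{n\varepsilon^3}+\frac{\ell\Delta+\zeta^2}{\alpha\rho\varepsilon^2}\Big)
$$
iterations.

(ii) Under Assumption 4 and with $B_{\rm init}=1$, we have $\mathbb E[f(\bar x^T)-f^\star]\le\varepsilon$ after
$$
T=\tilde O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\ell\sigma}{n\mu^{3/2}\varepsilon^{1/2}}+\frac{(\ell\sigma)^{1/2}}{(\mu\alpha\rho)^{3/4}\varepsilon^{1/4}}+\frac\ell{\mu\alpha\rho}\Big)
$$
iterations.

Compared with Theorem 2, variance reduction removes the condition number from the leading PŁ term.

## 4 Examples

If $W$ is vertex-transitive, then $\chi=\frac1n\operatorname{tr}(\mathcal L^\dagger)^3$. On a $k$-dimensional torus with uniform lazy weights, the eigenvalues of $\mathcal L$ have order $|j|^2n^{-2/k}$ for integer frequency vectors $j$. Hence $\chi\asymp n^{6/k-1}$ for $k\le5$.

**Table 2.** Orders of the network parameters and of the non-convex transient times, for $\alpha\le1/2$.

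| Network | $\rho$ | $\Gamma$ | Islamov et al. | CED-EF | MoTEF, exact |
|---|---|---|---|---|---|
| Ring | $n^{-2}$ | $n^5$ | $n^{23}/\alpha^4$ | $n^{11}/\alpha^4$ | $n^5/\alpha^2$ |
| 2D torus | $n^{-1}$ | $n^2$ | $n^{13}/\alpha^4$ | $n^{7}/\alpha^4$ | $n^3/\alpha^2$ |
| 3D torus | $n^{-2/3}$ | $n^{4/3}$ | $n^{29/3}/\alpha^4$ | $n^{17/3}/\alpha^4$ | $n^{23/9}/\alpha^2$ |
| Expander | $1$ | $1$ | $n^3/\alpha^4$ | $n^3/\alpha^4$ | $n^{5/3}/\alpha^2$ |

On rings and two-dimensional tori, $\Gamma\asymp\rho^{-3}/n$. The middle term of (1) is then a weighted geometric mean of the two terms in (3). So for $\zeta^2\le L\Delta$, the exact complexity on these networks is (3), with or without the consensus term. On the three-dimensional torus, the compression part of $\Gamma$ dominates $\chi$.

## 5 Conclusion and Outlook

The worst-case dependence of MoTEF on compression and topology is given by (1). In particular, its noiseless complexity is linear in $1/(\alpha\rho)$. This is consistent with the robustness reported by Islamov et al., and it gives a simple tuning rule: choose the gossip stepsize proportional to $\alpha/\beta$, regardless of the spectral gap.

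Our lower bounds concern constant stepsizes and accuracy that is kept once reached. They do not cover stepsize schedules or other algorithms, and we do not claim that Theorems 2 and 4 are tight. The exact complexity with Top-$K$ in particular also remains open.

## Appendix A. Missing proofs for MoTEF

In Appendices A and C, we have $\bar p=\alpha/32$ and $\mu\eta\le\min\{p,\lambda\}$. For sequences we write $\|\cdot\|$ in place of $\|\cdot\|_\theta$. Put $r=\sqrt{1-\alpha}$. By induction all iterates are square integrable, so all norms are finite.

### A.1 Linear filters

Define
$$
(S_qY)^t=\sum_{s<t}(1-q)^{t-1-s}Y^s,\qquad (SY)^t=\sum_{s<t}Y^s(I-\Lambda)^{t-1-s},\qquad \mathcal D=I-\lambda S_\lambda=\partial S_\lambda .
$$
These are causal convolutions. They commute with each other and with the projection $Y\mapsto Y_\perp$.

Let $q$ be $\lambda$ or a nonzero eigenvalue of $\Lambda$. Since $\theta\le1+\mu\eta/2$, we have $\theta(1-q)\le1-q/2$. Young's convolution inequality gives
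$$
\|S_qY\|\le\sum_{k\ge1}\theta^k(1-q)^{k-1}\|Y\|\le\frac3q\|Y\|.
$$
Diagonalize $\Lambda$ and use $\partial SY=Y-(SY)\Lambda$ to obtain
$$
\|(SY)\Lambda\|\le3\|Y\|,\qquad \|SY_\perp\|\le\frac3p\|Y\|,\qquad \|\partial SY\|\le4\|Y\|,\qquad \|\mathcal DY\|\le4\|Y\|. \tag{4}
$$
If $Y^0=0$, then
$$
S\partial Y=Y-(SY)\Lambda,\qquad S_\lambda\partial Y=\mathcal DY, \tag{5}
$$
because the two sides of each identity satisfy the same recursion from zero.

Let $\Xi^t=\tilde\nabla F(X^{t+1},\xi^{t+1})-\nabla F(X^{t+1})$. Its columns are orthogonal in mean square across clients and times. For $Y^t=\sum_{k=1}^t\Xi^{t-k}h_k(\Lambda)$, this gives
$$
\mathbb E\|Y^t\|_{\rm F}^2\le\sum_{k=1}^t\sum_i\sigma_i^2[h_k(\Lambda)^2]_{ii},
\qquad\text{and so}\qquad
\|Y\|^2\le\Sigma^2\max_i\Big[\sum_{k\ge1}\theta^{2k}h_k(\Lambda)^2\Big]_{ii}.
$$
The kernels of $S_q$ and $S_q^2$ are $(1-q)^{k-1}$ and $(k-1)(1-q)^{k-2}$. Their weighted sums of squares are $O(q^{-1})$ and $O(q^{-3})$. Since $\mathcal L^\dagger\preceq(\mathcal L^\dagger)^3$,
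$$
\begin{aligned}
\|S_\lambda\Xi\|^2&\lesssim\Sigma^2/\lambda, &\qquad \|(S\Xi)\Lambda\|^2&\lesssim\alpha\Sigma^2,\\
\|S\Xi_\perp\|^2&\lesssim\min\{1/p,\ \chi/\alpha\}\,\Sigma^2, &\qquad \|S^2\Xi_\perp\|^2&\lesssim\chi\Sigma^2/\alpha^3 .
\end{aligned}\tag{6}
$$

### A.2 Proof of Lemma 1

The recursion reads $Y^{t+1}=Y^t(I-\Lambda)+E^t\Lambda+U^t$. Thus $Y=Y_\circ+S(E\Lambda)$, and (4) gives
$$
\|Y-Y_\circ\|\le3\|E\|,\qquad \|\partial Y-\partial Y_\circ\|\le4\bar p\|E\|=\frac\alpha8\|E\|. \tag{7}
$$
The compressor's input is $E^t+(\partial Y)^t$ and its residual is $E^{t+1}$. Since $E^0=0$,
$$
\|E\|\le\theta r\|E+\partial Y\|\le\theta\Big(r\sqrt{\|E\|^2+\|Q\|^2}+r\|P\|+\frac\alpha8\|E\|\Big).
$$
If $r^2\|Q\|^2\ge\frac\alpha2\|E\|^2$, the claim is immediate. Otherwise the first term in the parentheses is at most $\sqrt{1-\alpha/2}\,\|E\|\le(1-\alpha/4)\|E\|$. Using $\theta\le1+\alpha/64$,
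$$
\|E\|\le\Big(1-\frac{7\alpha}{64}\Big)\|E\|+\frac{65}{64}r\|P\|.
$$
Hence $\|E\|\le10r\|P\|/\alpha$. ∎

### A.3 Estimates common to both algorithms

Assume that $\lambda\le p$ or $\sigma=0$, and that $\tau\le cp$. Hidden constants do not depend on $c\le1/2$ until $c$ is fixed. Put
$$
\delta=\frac\tau p\le c,\qquad \Omega=L\|X_\perp\|,\qquad \omega=\frac{\zeta+\sigma_0}{\sqrt p},\qquad \nu=\lambda\Sigma\sqrt{\Gamma/\alpha^3}.
$$
Note that $\tau/\alpha\le\delta$ and $\sqrt\lambda\,\sigma_0\le p\omega$.

**The models.** Apply Lemma 1 with $X_\circ=X^0-\eta SV$ and $Q=0$. By (4), $\|\partial X_\circ\|\le4\eta\|V\|$, so $\|X-H\|\le40\eta\|V\|/\alpha$. Then (7) gives
$$
\|\partial X\|\le9\eta\|V\|,\qquad \Omega\le\tau\|SV_\perp\|+\frac{120\tau}\alpha\|V\|. \tag{8}
$$

**The momentum.** Write $M=\nabla F(X)+N+Z$, where $N=\lambda S_\lambda\Xi$. Step 3 gives $Z^{t+1}=(1-\lambda)(Z^t+J^t)$, with
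$$
J^t=\begin{cases}-(\partial\nabla F(X))^t&\text{for MoTEF},\\
\tilde\nabla F(X^{t+1},\xi^{t+1})-\tilde\nabla F(X^t,\xi^{t+1})-(\partial\nabla F(X))^t&\text{for MoTEF-VR}.\end{cases}
$$
In both cases $\|J\|\le L\|\partial X\|\le9\tau\|V\|$. With $Z_*^t=(1-\lambda)^tZ^0$, we have
$$
Z=Z_*+(1-\lambda)S_\lambda J,\qquad \|Z_*\|^2\lesssim\frac{\sigma_0^2}\lambda,\qquad \|\bar Z_*\|^2\lesssim\frac{\sigma_0^2}{n\lambda},\qquad \|\bar N\|^2\lesssim\frac{\lambda\Sigma^2}n. \tag{9}
$$
The last two bounds use independence across clients. It follows that $\partial M=\lambda\mathcal D\Xi+A$, where
$$
A=\partial\nabla F(X)+(1-\lambda)\mathcal DJ-\lambda Z_*,\qquad \|A\|\lesssim\tau\|V\|+p\omega. \tag{10}
$$

**The tracker.** Let $V_*^t=V^0(I-\Lambda)^t$. Summing geometric series in each eigenspace gives $\|(V_*)_\perp\|\lesssim\omega$ and $\|V_*\Lambda\|\lesssim\sqrt\alpha(\zeta+\sigma_0)$.

The exact recursion driven by $\partial M$ is $V_\circ=V_*+SA+\lambda\mathcal DS\Xi$. Therefore $\partial V_\circ=P+Q$, with
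$$
Q=\lambda\Xi,\qquad P=-V_*\Lambda+\partial SA-\lambda^2S_\lambda\Xi-\lambda\mathcal D(S\Xi)\Lambda .
$$
The residual $V^t-G^t$ is determined before $\xi^{t+1}$ is drawn, so it is orthogonal to $Q^t$. By (4) and (6),
$$
\|P\|\lesssim\sqrt\alpha(\zeta+\sigma_0)+\|A\|+\sqrt\alpha\,\lambda\Sigma .
$$
Lemma 1 and (10) now give $\|V-G\|\lesssim\omega+\frac\tau\alpha\|V\|+r\lambda\Sigma/\sqrt\alpha$.

Decompose $V_\perp=V_1+V_2+V_3$, where
$$
V_1=SA_\perp,\qquad V_2=\lambda\mathcal DS\Xi_\perp,\qquad V_3=(V_*)_\perp+(V-V_\circ).
$$
From (4), (6) and (7),
$$
\|SV_2\|\lesssim\nu,\qquad \|V_2\|\lesssim\min\Big\{\alpha\nu,\frac{\lambda\Sigma}{\sqrt p}\Big\},\qquad \|V_3\|\lesssim\omega+\frac\tau\alpha\|V\|+\frac{r\lambda\Sigma}{\sqrt\alpha}. \tag{11}
$$

**Descent.** Since $\Lambda\mathbf 1=0$ and $V^0=M^0$, we have $\bar V=\bar M$ and $\bar x^{t+1}=\bar x^t-\eta\bar v^t$. Let $F^t=\mathbb E[f(\bar x^t)-f^\star]$. Smoothness and $\tau\le1/2$ give
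$$
F^{t+1}\le F^t-\frac\eta2\mathbb E\|\nabla f(\bar x^t)\|^2-\frac\eta4\mathbb E\|\bar v^t\|^2+\frac\eta2\mathbb E\|\bar v^t-\nabla f(\bar x^t)\|^2 .
$$
Half of the gradient term lets us replace $F^t$ by $\theta^{-2}F^t$. This uses Assumption 4, and is trivial when $\mu=0$.

Put $R=\nabla F(X)-\nabla F(\bar X)$, so that $R^0=0$ and $\|R\|\le\Omega$. The vector $\bar v^t-\nabla f(\bar x^t)$ is the column average of $N^t+Z^t+R^t$. Multiplying the descent inequality by $4\theta^{2t}/\eta$ and summing yields
$$
\Psi+\|\bar V\|^2\le\frac{4\Delta}\eta+6\|\bar N\|^2+6\|\bar Z\|^2+7\Omega^2. \tag{12}
$$

### A.4 Proof of Lemma 2

For MoTEF, $-J=\partial\nabla F(X)=\partial\nabla F(\bar X)+\partial R$, and $\|\partial\nabla F(\bar X)\|\le\tau\|\bar V\|$. Apply the operator bounds to the first summand and (5) to the second. Then (9) and (10) give
$$
\|V_1\|\lesssim\delta\|\bar V\|+\Omega+\omega,\qquad \|\bar Z\|\lesssim\frac\tau\lambda\|\bar V\|+\Omega+\frac{\sigma_0}{\sqrt{n\lambda}}. \tag{13}
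$$
Since $r/\rho\le\sqrt\Gamma$, we have $r\lambda\Sigma/\sqrt\alpha\lesssim p\nu$. Hence (11) and (13) imply
$$
\|V\|\lesssim\|\bar V\|+\Omega+\omega+\alpha\nu+\delta\|V\|.
$$
For small $c$, the last term can be absorbed on the left. Substituting in (8),
$$
\Omega\lesssim\delta(\|V_1\|+\|V_3\|)+\tau\nu+\frac\tau\alpha\|V\|\lesssim\delta(\|\bar V\|+\Omega+\omega)+\tau\nu .
$$
Absorbing again gives $\Omega\lesssim c\|\bar V\|+\delta\omega+\tau\nu$. Together with (9), (13) and $\tau\le c\lambda$, this shows
$$
\|\bar N\|^2+\|\bar Z\|^2+\Omega^2\lesssim c^2\|\bar V\|^2+\delta^2\omega^2+\tau^2\nu^2+\frac{\sigma_0^2}{n\lambda}+\frac{\lambda\Sigma^2}n .
$$
Fix $c$ so small that the first term is absorbed by the left side of (12). The remaining terms are those of the lemma. ∎

### A.5 General non-convex setting

*Proof of Theorem 1.* Take $\theta=1$ and $c'\le1/32$. Then $\lambda^3(L\Delta+\zeta^2)\le p^3L\Delta$, and $\sigma_0^2\le L\Delta$. So the first three terms in Lemma 2 are $O(L\Delta/\lambda)$. For every $T$,
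$$
\mathrm{Err}(T)\lesssim\frac{L\Delta}{\lambda T}+\frac{\lambda\sigma^2}n+\frac{\lambda^4\Gamma\sigma^2}{\alpha^3}.
$$
For small $c'$, the last two terms contribute at most $\varepsilon^2/2$. The first contributes at most $\varepsilon^2/2$ once $T$ exceeds a constant multiple of $L\Delta/(\lambda\varepsilon^2)=\Theta(\mathcal T)$. If $\sigma=0$, Lemma 2 also applies with $\lambda=1$ and gives the same bound. ∎

### A.6 PŁ setting

*Proof of Theorem 2.* We have
$$
\eta\,\theta^{2-2T}\Sigma^2\le2\sigma^2/\mu,\qquad \theta^{2-2T}\le e^{-\mu\eta(T-1)/2}. \tag{14}
$$
With $\tau=c\lambda$ and $\lambda\le p$, Lemma 2 therefore gives
$$
F^T\lesssim e^{-\mu\eta(T-1)/2}\Big(\Delta+\frac{\zeta^2+\sigma^2}L\Big)+\frac{\sigma^2}\mu\Big(\frac\lambda n+\frac{\lambda^4\Gamma}{\alpha^3}\Big).
$$
Take $\lambda=c'\min\{\mu n\varepsilon/\sigma^2,\ (\alpha^3\mu\varepsilon/(\Gamma\sigma^2))^{1/4},\ \alpha\rho\}$ and $T=\tilde O(L/(\mu\lambda))$. ∎

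## Appendix B. Missing proofs for the lower bound

Fix a tuning that succeeds from time $T$, and put $\kappa=\min\{\tau,\lambda\}$. Each subsection derives necessary conditions on the tuning.

Let $u\in\mathbb R^n$ satisfy $\mathcal Lu=\rho u$ and $\|u\|^2=n$. In one-dimensional problems we write the iterates as column vectors $x^t,h^t,m^t,v^t,g^t\in\mathbb R^n$. Unless stated otherwise, $x^0=0$, there is no noise, and the compressor is the identity.

### B.1 Speed of the average

**Lemma 3.** We have $T>1/(4\kappa)$ and $T\varepsilon^2\ge L\Delta/(2048\kappa)$.

*Proof.* Take $f_i(x)=Lx^2/2$ and put $y_t=L\bar x^t$. Start from $y_0=\sqrt{2L\Delta}$. For any compressor,
$$
y_{t+1}=y_t-\tau\bar m^t,\qquad \bar m^{t+1}=(1-\lambda)\bar m^t+\lambda y_{t+1},\qquad \bar m^0=y_0 .
$$
Let $N=\lceil1/(4\kappa)\rceil$. We claim that $\sum_{t<N}y_t^2\ge Ny_0^2/1024$. This is clear for $N=1$, so let $N\ge2$.

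Suppose $\kappa=\tau$. Since $\bar m^t$ is a convex combination of $y_0,\dots,y_t$, induction gives $|y_t-y_0|\le((1+\tau)^t-1)y_0\le y_0/2$ for $t<N$. The claim follows.

Suppose $\kappa=\lambda\le\tau$. We may assume $\sum_{t<N}y_t^2\le Ny_0^2$, and then $\sum_{t=1}^{N-1}|y_t|\le(N-1)y_0$. For $t<N$,
$$
\bar m^t\ge(1-\lambda t)y_0-\lambda(N-1)y_0\ge y_0/2 .
$$
Thus $y_t-y_{t+1}\ge\lambda y_0/2$, and
$$
\sum_{t<N}y_t^2\ge\frac1N\sum_{s<t<N}(y_s-y_t)^2\ge\frac{\lambda^2y_0^2}4\cdot\frac{N(N^2-1)}{12}\ge\frac{Ny_0^2}{1024}.
$$

The claim gives $\mathrm{Err}(N)\ge L\Delta/512>\varepsilon^2$. Hence $T>N$, and $T\varepsilon^2\ge\sum_{t<N}y_t^2\ge NL\Delta/512$. ∎

### B.2 Stability

Consider $f_i(x)=\frac{a_i}2x^2+bx$ with $b\ne0$, where $a$ lies in the open convex set
$$
\mathcal A=\{a\in\mathbb R^n:\ \max_i|a_i|<L,\ \bar a>0\}.
$$
All initial gradients are equal, and $f(0)-f^\star=b^2/(2\bar a)$. Use the compressor $\mathcal C(y)=(1-w)y$, which is $\alpha$-contractive when $|w|\le\sqrt{1-\alpha}$. Define
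$$
k(z)=\frac{(1-w)z}{z-w},\qquad \phi(z)=\frac{\eta\lambda z(z-1)}{z-1+\lambda},
$$
$$
D(z)=(z-1)I+k(z)\Lambda,\qquad \mathcal M(z,a)=D(z)^2+\phi(z)\operatorname{diag}(a).
$$

Let $\hat x(z)=\sum_{t\ge0}x^tz^{-t}$, and similarly for the other sequences. These series converge for large $|z|$. Steps 2 and 5 give $\hat h=k\hat x$ and $\Lambda\hat g=k\Lambda\hat v$, where we use $\Lambda g^0=\Lambda v^0=0$. Steps 1, 4 and 3 then give
$$
D\hat x=-\eta\hat v,\qquad D\hat v=(z-1)\hat m,\qquad \eta(z-1)\hat m=\eta bz\mathbf 1+\phi\operatorname{diag}(a)\hat x .
$$
Consequently,
$$
\sum_{t\ge0}\bar x^tz^{-t}=-\frac{\eta bz}n\,\mathbf 1^\top\mathcal M(z,a)^{-1}\mathbf 1. \tag{15}
$$

An unstable mode might not be excited by the initialization, or might be invisible in the average. The next lemma handles this by perturbing the curvatures.

**Lemma 4.** The matrix $\mathcal M(z,a)$ is invertible for every real $z$ with $|z|>1$ and every $a\in\mathcal A$.

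*Proof.* Suppose that $\mathcal M(z,a^*)$ is singular. Choose an open box $\mathcal B$ around $a^*$ whose closure lies in $\mathcal A$. Fix $b\neq0$ so small that $b^2/(2\bar a)\le\Delta$ on $\mathcal B$.

Success implies $|\bar a\bar x^t+b|^2\le\varepsilon^2(T+t)$ for all $t$ and all $a\in\mathcal B$. So the left side of (15) is analytic outside the closed unit disc, and at our point $z$ it is bounded uniformly over $\mathcal B$. By analytic continuation, (15) holds at $z$ whenever $\mathcal M(a):=\mathcal M(z,a)$ is invertible. Thus $\mathbf 1^\top\mathcal M(a)^{-1}\mathbf 1$ is bounded on the part of $\mathcal B$ where it is defined. We show that this is impossible.

Consider the polynomial
$$
\pi(a)=\det\mathcal M(a)\prod_j\big(\operatorname{adj}\mathcal M(a)\,\mathbf 1\big)_j .
$$
It is not identically zero. Indeed, $\phi(z)\ne0$, so for $a=s\mathbf 1$ with $s$ large, $\mathcal M(a)$ is invertible and has $\mathbf 1$ as an eigenvector.

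Choose $a^-,a^+\in\mathcal B$ with $a^-<a^*<a^+$ in every coordinate. Join them by the path that changes one coordinate at a time. For almost every choice, $\pi$ is nonzero at all $n+1$ corners of this path.

The matrices $\mathcal M(a^\pm)-\mathcal M(a^*)$ are definite with opposite signs. An ordered eigenvalue that vanishes at $a^*$ therefore has opposite signs at $a^-$ and $a^+$. So $\mathcal M$ is singular somewhere on one segment $a'+se_j$ of the path, where $a'$ is a corner. With $\mathcal M_0=\mathcal M(a')$, the Sherman–Morrison formula gives
$$
\mathbf 1^\top\mathcal M(a'+se_j)^{-1}\mathbf 1=\mathbf 1^\top\mathcal M_0^{-1}\mathbf 1-\frac{\phi s\,(\mathcal M_0^{-1}\mathbf 1)_j^2}{1+\phi s\,(\mathcal M_0^{-1})_{jj}} .
$$
The denominator vanishes at the singular point. The numerator does not, because $\pi(a')\ne0$. This contradicts boundedness. ∎

**Lemma 5.** We have $\bar p\le2\alpha$ and $\kappa\le100p$.

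*Proof.* Suppose $\bar p>2\alpha$. Take $w=-\sqrt{1-\alpha}$ and let $\psi(z)=z-1+k(z)\bar p$, which is an eigenvalue of $D(z)$. Since $k(-1)=(1-w)^2/\alpha\ge1/\alpha$, we have $\psi(-1)>0$. Also $\psi(z)\to-\infty$ as $z\to-\infty$. So $\psi$ has a zero below $-1$.

For $z<-1$ we have $\phi(z)<0$. Near that zero we can therefore choose $z<-1$ with $s=-\psi(z)^2/\phi(z)\in(0,L)$. Then $\mathcal M(z,s\mathbf 1)$ is singular, contradicting Lemma 4.

Now suppose $\kappa>100p$. Take $w=1-\alpha$ and $z=1+p$. Then $k(z)\in(0,1]$ and $\phi(z)\ge\eta p/2$. For $y=\mathbf 1\pm u$,
$$
\frac1n\sum_iy_i^2=2,\qquad \frac1n\,y^\top D(z)^2y\le5p^2 .
$$
The average of $|y_i^2-2|$ over the two signs is $\max\{|u_i^2-1|,2|u_i|\}\ge4/5$. Fix a sign for which $\frac1n\sum_i|y_i^2-2|\ge4/5$. Put
$$
s_i=\operatorname{sign}(y_i^2-2),\qquad a_i=\frac L{20}-\frac L4(s_i-\bar s).
$$
Then $a\in\mathcal A$, and
$$
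\frac1n\sum_ia_iy_i^2=\frac L{10}-\frac L{4n}\sum_i|y_i^2-2|\le-\frac L{10}.
$$
Hence $\frac1ny^\top\mathcal M(z,a)y\le5p^2-\tau p/20<0$. On the other hand, $\mathcal M(z,\frac L{20}\mathbf 1)$ is positive definite. So $\mathcal M$ is singular somewhere on the segment between these two points of $\mathcal A$, again contradicting Lemma 4. ∎

Lemmas 3 and 5 give
$$
p\le2\alpha\rho,\qquad T\gtrsim\frac{L\Delta}{\alpha\rho\varepsilon^2}. \tag{16}
$$

### B.3 Noise

**Lemma 6.** We have $\kappa\sigma^2\lesssim n\varepsilon^2$ and $\kappa^4\sigma^2\Gamma\lesssim\alpha^3\varepsilon^2$.

*Proof.* We use three instances. In each, the noise of client $i$ is additive and equals $\pm\sigma_i$ in the first coordinate, with independent fair signs. The first two instances are linear, so the independent noise of the initial batch can only increase the variances below.

*(a) Noise in the average.* Take $f_i(x)=Lx^2/2$ and $\sigma_i=\sigma$. For $t\ge1$, the sequence $y_t=L\bar x^t$ satisfies
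$$
y_{t+1}=(2-\lambda-\tau\lambda)y_t-(1-\lambda)y_{t-1}-\tau\lambda\bar\xi^t,\qquad \operatorname{Var}\bar\xi^t=\sigma^2/n .
$$
If $\tau\lambda\ge4-2\lambda$, the recursion has a root of modulus at least one, and the variance diverges when $\sigma>0$. Otherwise the variance converges to the stationary variance of this second-order autoregression,
$$
\frac{\sigma^2}n\cdot\frac{\tau(2-\lambda)}{4-2\lambda-\tau\lambda}\ge\frac{\tau\sigma^2}{2n}.
$$
Letting $T'\to\infty$ in Definition 2 proves the first inequality.

*(b) Noise spreading through the network.* Take $f_i\equiv0$. As in the derivation of (15), the transfer function from the noise to the model, in an eigenspace of $\Lambda$ with eigenvalue $q>0$, is $-\phi(z)/(z-1+q)^2$. By Lemma 5, $\kappa/100\le q\le2$. By Parseval's identity, the sum of squares of the impulse response is
$$
\mathcal H(q)=\frac1{2\pi}\int_{|z|=1}\frac{|\phi(z)|^2}{|z-1+q|^4}\,|dz| ,
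$$
with both sides infinite when $q=2$.

The arcs on which $q/2\le|z-1|\le q$ have total length at least $q$. On them, $|z-1+q|\le2q$ and $|\phi(z)|\ge\frac\eta2\min\{\lambda,q/2\}\ge\eta\kappa/400$. Thus $\mathcal H(q)\gtrsim\eta^2\kappa^2/q^3$. Summing over eigenspaces,
$$
\varepsilon^2\ge\liminf_{t\to\infty}\frac{L^2}n\mathbb E\|X_\perp^t\|_{\rm F}^2\gtrsim\frac{\kappa^4}{\bar p^3}\cdot\frac1n\sum_i\sigma_i^2\big[(\mathcal L^\dagger)^3\big]_{ii}.
$$
Give variance $n\sigma^2$ to a client attaining $\chi$, and zero to the others. If $W$ is vertex-transitive, equal variances give the same value. Since $\bar p\le2\alpha$, we obtain $\kappa^4\sigma^2\chi\lesssim\alpha^3\varepsilon^2$.

*(c) Noise converted into bias.* Let $U=[U_1,\dots,U_n]\in\mathbb R^{n\times n}$ be the orthogonal projector onto the $\rho$-eigenspace of $\mathcal L$, scaled so that $\|U\|_{\rm F}^2=n$. Work in $\mathbb R\times\mathbb R^n$, and write $y=(y_1,y')$.

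Take $f_i\equiv0$ and $\sigma_i=\sigma\|U_i\|$. These variances are equal if $W$ is vertex-transitive. Models are sent exactly. For the tracker, client $i$ uses the compressor defined by
$$
y-\mathcal C_i(y)=\Big(0,\ (1-\alpha)y'+\sqrt{\alpha(1-\alpha)}\,|y_1|\,\frac{U_i}{\|U_i\|}\Big),
$$
where $0/0=0$. It is $\alpha$-contractive by Cauchy–Schwarz, because $(1-\alpha)^2+\alpha(1-\alpha)=1-\alpha$.

Apply $Y\mapsto\frac1n\mathbb E\langle U,Y'\rangle$, where $Y'$ denotes the last $n$ rows, to $X^t$, $V^t$ and $V^t-G^t$. Call the results $\tilde x_t$, $\tilde v_t$ and $\tilde e_t$. They start at zero and satisfy
$$
\begin{aligned}
\tilde x_{t+1}&=(1-p)\tilde x_t-\eta\tilde v_t,\\
\tilde v_{t+1}&=(1-p)\tilde v_t+p\tilde e_t,\\
\tilde e_{t+1}&=(1-\alpha)(\tilde e_t+\tilde v_{t+1}-\tilde v_t)+b_t .
\end{aligned}
$$
Here $b_t=\sqrt{\alpha(1-\alpha)}\,\frac1n\sum_i\|U_i\|\,\mathbb E|y_{1,i}^t|$, and $y_{1,i}^t$ is the first coordinate of the compressor's input. This coordinate is a quantity determined by the past plus the fresh term $\pm\lambda\sigma_i$. Hence $\mathbb E|y^t_{1,i}|\ge\lambda\sigma_i$, and
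$$
b_t\ge\sqrt{\alpha(1-\alpha)}\,\lambda\sigma .
$$

Since $U\mathbf 1=0$, we have $L^2\tilde x_t^2\le\mathrm{err}_t$. So $\tilde x_t$ grows at most polynomially, and by the recursions so do $\tilde v_t$, $\tilde e_t$ and $b_t$. For $s>0$, define the Abel mean $[y]_s=\frac s{1+s}\sum_t(1+s)^{-t}y_t$. The recursions become
$$
(s+p)[\tilde x]_s=-\eta[\tilde v]_s,\qquad (s+p)[\tilde v]_s=p[\tilde e]_s,\qquad (s+\alpha)[\tilde e]_s=(1-\alpha)s[\tilde v]_s+[b]_s .
$$
Therefore $[b]_s=-(\alpha p/\eta+o(1))[\tilde x]_s$ as $s\downarrow0$. The running averages of $|\tilde x_t|$ are eventually at most $\varepsilon/L$, so $\limsup_{s\downarrow0}|[\tilde x]_s|\le\varepsilon/L$. It follows that
$$
\sqrt{\alpha(1-\alpha)}\,\lambda\sigma\le\alpha p\varepsilon/\tau .
$$
With $p\le2\alpha\rho$, this gives $\kappa^4\sigma^2(1-\alpha)/\rho^2\le4\alpha^3\varepsilon^2$. Adding the conclusion of (b) proves the second inequality. ∎

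### B.4 Initial disagreement

**Lemma 7.** We have $T\varepsilon^2\gtrsim\kappa^2\zeta^2/p^3$.

*Proof.* Take $f_i(x)=\zeta u_ix$, so that $f\equiv0$. Then $v^t=(1-p)^t\zeta u$ and $x^t=-\eta t(1-p)^{t-1}\zeta u$. Moreover,
$$
\sum_{t=1}^{\lceil1/p\rceil}t^2(1-p)^{2t-2}\gtrsim p^{-3}.
$$
Indeed, for $p\le1/2$ each power of $1-p$ in the sum is at least $1/16$, and for $p>1/2$ the first term suffices. Now apply Definition 2 at $T'=T+\lceil1/p\rceil$. Lemmas 3 and 5 give $T>1/(400p)$, so $T'\lesssim T$. ∎

### B.5 Proof of Theorem 3

Substitute the two bounds of Lemma 6 into $T\gtrsim L\Delta/(\kappa\varepsilon^2)$. This gives the first two terms of (1). Inequality (16) gives the term $L\Delta/(\alpha\rho\varepsilon^2)$. Finally, Lemmas 3 and 7 give
$$
(T\varepsilon^2)^3\gtrsim\Big(\frac{L\Delta}\kappa\Big)^2\frac{\kappa^2\zeta^2}{p^3}\gtrsim\frac{(L\Delta\zeta)^2}{(\alpha\rho)^3},
$$
which is the remaining term. Theorem 1 supplies the upper bound.

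The proof of (3) used only Lemmas 3–5 and part (a) of Lemma 6. These use only the gradient part of $\mathrm{Err}$, and only instances of the stated form. ∎

### B.6 Proof of Proposition 1

Let all functions depend on the first coordinate only. On that coordinate, Rand-$K$ multiplies each message by an independent Bernoulli$(\alpha)$ variable.

Lemma 3 holds for any compressor. On quadratic problems, the expected iterates follow the recursion with the linear compressor $w=1-\alpha$. By Jensen's inequality, Lemma 4 holds for this $w$, and so the second half of the proof of Lemma 5 gives $\kappa\le100p$. It remains to show that $\bar p\le4\alpha$.

Suppose not. Let $q$ be the common diagonal entry of $\Lambda$. Gershgorin's theorem gives $q\ge\bar p/2>2\alpha$, so $(1-\alpha)q>\alpha$. Take $f_i(x)=\zeta u_ix_1$, and put $e^t=v^t-g^t$ and $y^t=e^t-\Lambda g^t$. Then
$$
g^{t+1}=g^t+B_ty^t,\qquad e^{t+1}=(I-B_t)y^t,
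$$
where $B_t$ is diagonal with independent Bernoulli$(\alpha)$ entries. Define
$$
\Phi_t=\|e^t\|^2-\langle e^t,\Lambda g^t\rangle+\Big(\frac1\alpha-\frac12\Big)\langle g^t,\Lambda g^t\rangle .
$$
Expand $\Phi_{t+1}$, using $\mathbb E[B_t\Lambda B_t]=\alpha^2\Lambda+\alpha(1-\alpha)qI$. The terms in $\langle y^t,\Lambda g^t\rangle$ cancel, and conditionally on the past,
$$
\mathbb E_t\Phi_{t+1}-\Phi_t=\Big((1-\alpha)\big(1+\tfrac\alpha2\big)q-\alpha\Big)\|y^t\|^2+\frac{\alpha^2}2\langle y^t,\Lambda y^t\rangle\ge c_1\|y^t\|^2 .
$$
In the rest of this proof, positive constants may depend on the parameters but not on $t$.

We have $\|e^{t+1}\|\le\|y^t\|$, $\Lambda g^{t+1}=e^{t+1}-y^{t+1}$ and $\langle g,\Lambda g\rangle\le\|\Lambda g\|^2/p$. Therefore $\Phi_{t+1}\le C_1(\|y^t\|^2+\|y^{t+1}\|^2)$. Since $\mathbb E\Phi_t$ is nondecreasing,
$$
\mathbb E\Phi_{t+2}\ge(1+c_1/C_1)\,\mathbb E\Phi_t .
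$$
As $\Phi_0>0$, the sums $\sum_{s<t}\mathbb E\|y^s\|^2$ grow exponentially.

On the other hand, $\bar x^t=0$, so success means that $\sum_{s<t}\mathbb E\|x^s\|^2$ grows at most linearly. For either stream and any $\gamma$, contractivity gives $\|E\|_\theta\le\sqrt{1-\alpha}\,(\|E\|_\theta+\|\partial Y\|_\theta)$ with $\theta=1$. Hence the corresponding sums grow at most linearly for $h$, then for $v$ by step 1, then for $e$, and finally for $y=e+\partial v$. This is a contradiction. ∎

## Appendix C. Missing proofs for MoTEF-VR

*Proof of Theorem 4.* Let $\gamma=\alpha/(32\beta)$ and $\tau=\eta\ell\le cp$, and set
$$
\lambda=\max\{\tau^2/(c^2n),\ \mu\eta\}\le p .
$$
Section A.3 then applies. By (4) and (10), $\|V_1\|\lesssim\delta\|V\|+\omega$. Combine this with (11), absorb $\delta\|V\|$, and use (8):
$$
\|V\|\lesssim\|\bar V\|+\omega+\frac{\lambda\Sigma}{\sqrt p},\qquad \Omega\lesssim\delta\|V\| .
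$$

For MoTEF-VR, $J$ is a martingale difference sequence with conditionally independent columns. Hence $\|S_\lambda\bar J\|^2\lesssim\|J\|^2/(n\lambda)$, and (9) gives
$$
\|\bar Z\|^2+\Omega^2\lesssim\frac{\sigma_0^2}{n\lambda}+\Big(\frac{\tau^2}{n\lambda}+\frac{\tau^2}{p^2}\Big)\Big(\|\bar V\|^2+\omega^2+\frac{\lambda^2\Sigma^2}p\Big).
$$
The first parenthesis is at most $2c^2$. Fix $c$ small enough to absorb the $\|\bar V\|^2$ term in (12). Using $\tau^2\le p$, we obtain
$$
\Psi\lesssim\frac\Delta\eta+\frac{\sigma_0^2}{n\lambda}+\frac{\zeta^2+\sigma_0^2}p+\Big(\frac\lambda n+\frac{\tau^2\lambda^2}{p^3}\Big)\Sigma^2. \tag{17}
$$
If $\lambda=\tau^2/(c^2n)$, then $\lambda\le p^2/n$, and the coefficient of $\Sigma^2$ is $O(\tau^2/n^2)$.

(i) Here $\mu=0$ and $\sigma_0^2\le\tau\ell\Delta$. Thus (17) gives
$$
\mathrm{Err}(T)\lesssim\frac{\ell\Delta}{\tau T}+\frac{\zeta^2}{pT}+\frac{\tau^2\sigma^2}{n^2}.
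$$
Choose $\tau=c'\min\{\alpha\rho,\ n\varepsilon/\sigma\}$.

(ii) Consider both possible values of $\lambda$ in (17), and use (14):
$$
F^T\lesssim e^{-\mu\eta(T-1)/2}\Big(\Delta+\frac{\zeta^2+\sigma^2}\mu\Big)+\frac{\sigma^2}\mu\Big(\frac{\mu\tau}{\ell n}+\frac{\tau^2}{n^2}+\frac{\mu^2\tau^4}{\ell^2p^3}\Big).
$$
Choose
$$
\tau=c'\min\Big\{\frac{\ell n\varepsilon}{\sigma^2},\ \frac{n\sqrt{\mu\varepsilon}}\sigma,\ \Big(\frac{\ell^2p^3\varepsilon}{\mu\sigma^2}\Big)^{1/4},\ \alpha\rho\Big\}.
$$
Then $T=\tilde O(\ell/(\mu\tau))$ iterations suffice, which is the stated bound. ∎
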